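# A Counting Proof for Sequential Resource Allocation with Positional Costs and Two Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of distributing an ordered list of $n$ tasks among $k$ agents, where each agent takes a prescribed number of tasks and runs them in list order. A task is charged its intrinsic cost times a weight that decreases with its position on its agent. Huang (2014) gave an $O(k^2n)$-time threshold algorithm and an exchange argument, partly in sketch form, for its optimality when there are two task types. This paper gives a short and complete proof of that theorem with no exchanges. A counting argument bounds from below the number of large tasks that miss the last $c$ positions of their agents, and a one-step calculation shows that the algorithm meets this bound for every $c$ at once. The proof also gives an explicit formula for the optimal cost of any instance with two task types.

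## 1 Introduction

Suppose that $k$ clerks share a queue of $n=km$ customers. Each clerk takes $m$ of them and serves them in queue order. If customer $t$ needs time $T_t$ and is the $q_t$-th from the end on its clerk's list, then $T_t$ is counted in exactly $q_t$ completion times. The sum of completion times is therefore

$$
COST=\sum_{t=1}^n g(q_t)\,T_t \tag{1}
$$

with $g(q)=q$. The *Positional Allocation* problem of Huang [4] asks to minimize (1) for a given nondecreasing function $g$.

If the tasks could be reordered, we would put the largest ones in the last positions. The fixed order makes this impossible in general, since an agent reaches its cheap positions only after filling its expensive ones. A small task can either advance an agent toward its cheap positions or occupy a more expensive position elsewhere, and the right choice depends on the tasks that follow.

The main theorem of [4] is that, with two task types, a certain look-ahead rule always chooses optimally. The argument there rearranges any allocation that disagrees with the rule on the first task. When that task is small, the rearrangement requires a description of the algorithm's later behavior, separately for deviations to a lower and to a higher agent. This part is given as a sketch [4, Appendix C.5]. It rests on several structural claims and a monotonicity lemma [4, Lemma 5] whose proofs are omitted.

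In this paper we prove the theorem for the same algorithm, with two task types and arbitrary prescribed capacities. We observe that the quantity tested by the algorithm, the number of large tasks in a window minus a threshold, is itself a lower bound that applies to every allocation (Lemma 1). The best such bound is a potential that pays for each decision of the algorithm (Lemma 2). These two lemmas and a summation by parts are the whole proof. No allocation is ever modified, and only one step of the algorithm is examined.

### 1.1 Connections with Related Work

The closest work is [4], and we know of no other proof of its theorem. The model, the algorithm with its windows and thresholds, the optimality statement and the running time all come from that paper. Our contribution is the lower bound, the potential argument and the resulting min–max formula. No lemma of [4] is assumed.

When the order of tasks is free, positional costs are handled by the rearrangement inequality [3]; Rustogi and Strusevich [6] survey this line of work. Another line of research keeps the order fixed. Bosman et al. [2] gave a constant-factor approximation for total weighted completion time. Ravindran Vijayalakshmi, Schröder and Tamir [5] studied the complexity of total completion time under priority lists. Berger, Rouhani and Schröder [1] minimized the number of machines subject to deadlines, and proved by exchanges that first-fit is optimal for unit processing times.

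Finally, two general devices used here are standard. One is to write a monotone weight as a nonnegative combination of step functions, as in the theory of majorization [3]. The other is to verify a greedy rule by charging its decisions to the decrease of a lower bound.

## 2 Preliminaries

An *instance* is $I=(m_1,\dots,m_k;\,T_1,\dots,T_n)$, where the capacities $0\le m_1\le\dots\le m_k$ are integers with sum $n$, and $T_t\in\{H,L\}$ with $H<L$. As in [4], $L$ is the *large* type. We set $m_0=0$, write $a^+=\max\{a,0\}$, and let $\ell(s)$ be the number of $L$ tasks among $T_1,\dots,T_s$.

**Definition 1.** A *decision sequence* is a sequence $\mathbf x=(x_1,\dots,x_n)$ of agents in which agent $r$ occurs exactly $m_r$ times. The *level* $q_t$ of task $t$ is the remaining capacity of agent $x_t$ just before it receives that task.

Thus the tasks of agent $r$ have levels $m_r,m_r-1,\dots,1$, in this order.

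**Positional Allocation Problem.** Given $I$ and a nondecreasing function $g$, find a decision sequence that minimizes (1).

This is the variable-sized problem of [4, Section 4]. The basic problem of that paper, with a decreasing weight $f$ on positions, is the case $m_1=\dots=m_k=m$ and $g(q)=f(m+1-q)$.

**Reduction to Counting.** For an integer $c\ge0$, let $N_c(\mathbf x)$ be the number of $L$ tasks of level greater than $c$. Write $T_t=H+(L-H)\mathbb 1(T_t=L)$ and $g(q)=g(1)+\sum_{c=1}^{q-1}(g(c+1)-g(c))$. Then

$$
COST(\mathbf x)=C+(L-H)\sum_{c=1}^{m_k-1}\bigl(g(c+1)-g(c)\bigr)\,N_c(\mathbf x), \tag{2}
$$

where $C=H\sum_{r=1}^k\sum_{q=1}^{m_r}g(q)+(L-H)g(1)\ell(n)$ does not depend on $\mathbf x$. The coefficients are nonnegative, so a decision sequence that minimizes every $N_c$ is optimal.

We remark that the same holds for any cost $\sum_t F(q_t,T_t)$ such that $\Delta(q)=F(q,L)-F(q,H)$ is nondecreasing. In that case the coefficient of $N_c$ is $\Delta(c+1)-\Delta(c)$.

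## 3 The Algorithm

We first restate Huang's algorithm.

**Algorithm 1** ([4]). While tasks remain, call the function below on the current instance. Give the first task to the agent returned, decrease that agent's capacity by one, and delete the task from the list.

> **Function** ThresholdAllocation$(m_1,\dots,m_k;\,T_1,\dots,T_n)$
>
> For $\gamma=k,k-1,\dots,1$ with $m_\gamma\ne m_{\gamma-1}$, and for $h=\gamma,\dots,k$:
>
> 1. Set $Z_L=\sum_{i=1}^{h-1}\min\{m_i,m_{\gamma-1}\}$ and $Z_H=\sum_{i=\gamma}^h(m_i-m_{\gamma-1})$.
> 2. If at least $Z_L$ of the first $Z_L+Z_H$ tasks are larger than $T_1$, return $\gamma$.

We will need this test with an arbitrary level in place of $m_{\gamma-1}$. For an integer $c\ge0$ and an agent $h$ with $m_h>c$, define the *window length*, the *threshold* and the *excess* by

$$
W(c,h)=\Bigl(\sum_{i\le h}m_i\Bigr)-c,\qquad
Z(c,h)=\sum_{i<h}\min\{m_i,c\},\qquad
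E(c,h)=\ell\bigl(W(c,h)\bigr)-Z(c,h). \tag{3}
$$

Note that $1\le W(c,h)\le n$ and

$$
W(c,h)-Z(c,h)=\sum_{i\le h}(m_i-c)^+. \tag{4}
$$

For $c=m_{\gamma-1}$, this gives $Z_L=Z(c,h)$ and $Z_L+Z_H=W(c,h)$.

Call agent $r$ a *candidate* if $m_r>m_{r-1}$. The first agent of positive capacity is a candidate with $Z_L=0$, so it passes the test whenever it is reached. Every other candidate has $Z_L>0$, so it fails when $T_1=L$. Hence the function always returns an agent $\gamma$, determined as follows.

- **(L)** If $T_1=L$, then $\gamma$ is the first agent of positive capacity, so $m_{\gamma-1}=0$.
- **(H)** If $T_1=H$, then $\gamma$ is the largest candidate such that $E(m_{\gamma-1},h)\ge0$ for some $h\ge\gamma$.

Since $\gamma$ is a candidate, decreasing $m_\gamma$ keeps the capacities nonnegative and sorted. Each step therefore produces another instance, and the output is a decision sequence.

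The running time plays no part in the optimality proof. For completeness, Appendix B verifies the bound given in [4].

**Theorem 1** ([4]). *On instances with two task types, Algorithm 1 can be implemented in $O(k^2n)$ time and $O(k^2)$ working space.*

## 4 Optimality of Algorithm 1

In this section we show that Algorithm 1 minimizes every $N_c$. The minimum turns out to be

$$
\Phi_c(I)=\max\Bigl(\{0\}\cup\{E(c,h):m_h>c\}\Bigr). \tag{5}
$$

The lower bound holds because a window of length $W(c,h)$ has room for at most $Z(c,h)$ tasks of level at most $c$. Any further $L$ tasks in the window must lie higher. The proof is in Appendix A.1.

**Lemma 1.** *For every instance $I$, decision sequence $\mathbf x$ and integer $c\ge0$, we have $N_c(\mathbf x)\ge\Phi_c(I)$.*

For example, take capacities $(3,3)$ and tasks $HLLLHH$. Then $\Phi_1=E(1,2)=2$ and $\Phi_2=E(2,2)=1$. Algorithm 1 puts the three $L$ tasks at levels $2,1,3$ and meets both bounds.

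The next lemma says that a step of the algorithm never increases $\Phi_c$, and decreases it whenever an $L$ task is placed above level $c$. The proof is in Appendix A.2.

**Lemma 2.** *Suppose Algorithm 1 gives the first task of an instance $I$ to agent $\gamma$, leaving the instance $I'$. Then for every integer $c\ge0$,*

$$
\Phi_c(I')\le\Phi_c(I)-\mathbb 1(T_1=L\text{ and }m_\gamma>c).
$$

Finally, let $\mathbf x^*$ be the output of Algorithm 1, and sum Lemma 2 over its $n$ steps. The indicators add up to $N_c(\mathbf x^*)$ and the final potential is $0$, so $N_c(\mathbf x^*)\le\Phi_c(I)$. Together with Lemma 1 and the reduction in Section 2, this proves the following theorem, which contains [4, Theorem 2].

**Theorem 2.** *For every instance $I$ with two task types, the output $\mathbf x^*$ of Algorithm 1 satisfies*

$$
N_c(\mathbf x^*)=\min_{\mathbf x}N_c(\mathbf x)=\Phi_c(I)\qquad\text{for all integers }c\ge0.
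$$

*Consequently, $\mathbf x^*$ minimizes the total cost (1) for every nondecreasing $g$, and the optimal cost is (2) with $\Phi_c(I)$ in place of $N_c(\mathbf x)$. More generally, $\mathbf x^*$ minimizes $\sum_tF(q_t,T_t)$ whenever $F(q,L)-F(q,H)$ is nondecreasing in $q$.*

## A Proofs

### A.1 Proof of Lemma 1

Fix $h$ with $m_h>c$, and write $W=W(c,h)$ and $Z=Z(c,h)$. It suffices to show that at most $Z$ of the first $W$ tasks have level at most $c$, since then $N_c(\mathbf x)\ge\ell(W)-Z=E(c,h)$.

Let $S$ be the set of agents whose remaining capacity is at most $c$ after these $W$ tasks.

**Case 1: $|S|\ge h$.** Each $i\in S$ has already received $(m_i-c)^+$ tasks of level greater than $c$. The initial capacities are sorted, so these tasks number at least $\sum_{i\le h}(m_i-c)^+$. By (4) this is $W-Z$, which leaves at most $Z$ others.

**Case 2: $|S|<h$.** Only agents in $S$ have received tasks of level at most $c$, so there are at most $\sum_{i\in S}\min\{m_i,c\}$ such tasks. Both $S$ and $\{1,\dots,h-1\}$ contain every agent with $m_i\le c$, and every other agent has $\min\{m_i,c\}=c$. Since $|S|\le h-1$, the sum is at most $Z$. ∎

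### A.2 Proof of Lemma 2

Primes refer to $I'$, and $\varepsilon$ denotes the indicator in the lemma. We show that every term in the maximum defining $\Phi_c(I')$ is at most $\Phi_c(I)-\varepsilon$.

For the term $0$, this is clear if $\varepsilon=0$. If $\varepsilon=1$, then all agents before $\gamma$ have capacity $0$ by (L), so $\Phi_c(I)\ge E(c,\gamma)=\ell(m_\gamma-c)\ge1$.

For the other terms we use two consequences of (3). First, lowering the level lengthens the window, so

$$
E(a,j)-E(b,j)\ \ge\ Z(b,j)-Z(a,j)\ \ge\ 0\qquad\text{for }0\le a\le b<m_j. \tag{6}
$$

Second, fix $h$ with $m'_h>c$, and note that also $m_h>c$. If $h\ge\gamma$, the new window is the old one without $T_1$. The threshold drops by one if $m_\gamma\le c$ (which forces $\gamma<h$) and is otherwise unchanged. Thus

$$
E'(c,h)=E(c,h)-\mathbb 1(T_1=L)+\mathbb 1(m_\gamma\le c)\qquad\text{if }h\ge\gamma. \tag{7}
$$

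**Case 1: $h\ge\gamma$, and at least one of $T_1=L$ and $m_\gamma>c$ holds.** Then (7) reads $E'(c,h)=E(c,h)-\varepsilon$, which is at most $\Phi_c(I)-\varepsilon$.

**Case 2: $h\ge\gamma$, $T_1=H$ and $m_\gamma\le c$.** Here $\varepsilon=0$. Let $r$ be the first agent with $m_r>c$. Then $m_{r-1}\le c<m_r$ and $\gamma<r\le h$, so $r$ is a candidate rejected in (H). By (6),

$$
E(c,h)\le E(m_{r-1},h)\le-1.
$$

Now (7) gives $E'(c,h)\le0\le\Phi_c(I)$.

**Case 3: $h<\gamma$.** Put $d=m_{\gamma-1}$, so that $d\ge m_h>c\ge0$. Since $d>0$, (L) shows that $T_1=H$, and so $\varepsilon=0$. By (H), there is $j\ge\gamma$ with $E(d,j)\ge0$. Hence

$$
\Phi_c(I)\ \ge\ E(c,j)\ \ge\ Z(d,j)-Z(c,j)\ \ge\ \sum_{i\le h}(m_i-c)^+\ \ge\ E'(c,h).
$$

The second inequality is (6). For the third, $Z(d,j)-Z(c,j)$ is the sum over $i<j$ of the nonnegative terms $\min\{m_i,d\}-\min\{m_i,c\}$, which equal $(m_i-c)^+$ for $i\le h$. For the last, use $E'(c,h)\le W'(c,h)-Z'(c,h)$ and (4), noting that the first $h$ capacities have not changed. ∎

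## B The Running Time of Algorithm 1

We prove Theorem 1 by the incremental method of [4]. Number the tasks as in the original input. Just before task $t$ is allocated, let $Q_1,\dots,Q_k$ be the current capacities, with $Q_0=0$, and let $M_h=Q_1+\dots+Q_h$. The test for a candidate $r$ and an agent $h\ge r$ has threshold $M_{r-1}+(h-r)Q_{r-1}$, and its window runs from task $t$ to task

$$
e_{r,h}=t-1+M_h-Q_{r-1}.
$$

For every pair $1\le r\le h\le k$, whether or not $r$ is a candidate, we have $t-1\le e_{r,h}\le n$. Store $e_{r,h}$ and the number of $L$ tasks up to that index. Also store the number of $L$ tasks before $t$. This takes $O(k^2)$ words and can be initialized in $O(k^2n)$ time. Once the sums $M_h$ are computed, each test takes constant time.

When task $t$ goes to agent $\gamma$, the index $e_{r,h}$ changes by

$$
1-\mathbb 1(\gamma\le h)+\mathbb 1(\gamma=r-1).
$$

This is $0$ or $1$, because $\gamma=r-1$ implies $\gamma\le h$. Each stored count is therefore updated in constant time, and each task takes $O(k^2)$ time. ∎
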